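\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\uv}{\mathbf{e}}

\title{\bf Present-Biased Lobbying over Two Outputs:\\ Overshooting and Nonexistence of Linear Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lazrak, Wang and Yong constructed the equilibrium of a scalar zero-sum linear quadratic game between present-biased lobbyists. They observed numerically that it does not overshoot: it lies between the saddle points at the short-run and long-run discount rates. We study how far these conclusions extend when payoffs consist of effort costs and a terminal reward. If the reward depends on one output, both hold for every $C^2$ mixture of exponential discount functions, provided the Riccati equation at the long-run rate is solvable. With two outputs, both can fail. For each hyperbolic discount function $(1+kt)^{-p}$ with $0<p<2$, we construct a game with constant coefficients that has a saddle point on every horizon, at every nonnegative constant rate and also under precommitment. Yet its equilibrium feedback becomes unbounded at a finite horizon, and from that horizon on no linear closed-loop equilibrium exists. Certain mixtures of three exponentials fail in the same way relative to their long-run rate.
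\end{abstract}

\noindent{\bf Keywords.} Time inconsistency, hyperbolic discounting, zero-sum differential game, equilibrium Riccati equation, overshooting

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 91A15, 91A23, 49N10, 45D05

\section{Introduction}

A decision maker whose discount rate declines with delay will want to revise tomorrow the plan she makes today. If she cannot commit, her behavior is described by an equilibrium among her successive selves. Such equilibria solve nonlocal equations, so it is natural to compare them with the simpler solutions for constant discount rates. One expects her to act with no more patience than her long-run rate prescribes, and with no less than her short-run rate prescribes.

Lazrak, Wang and Yong \cite{LWY} examine this expectation in a zero-sum game. Two players lobby for and against a wind farm, and both discount with a mixture of two exponentials. The authors prove that an equilibrium exists when the relative effort cost $R$ of the opponent is at most one. Their computations place the equilibrium between the two constant-rate saddle points, and they call this the absence of overshooting. They leave aside the case $R>1$, and state the problem of the supporter acting alone as an open question.

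This paper shows where these conclusions stop. We allow a vector state and a terminal reward that depends on $d$ linear outputs. In place of $R\le1$, we assume that the ordinary Riccati equation at the long-run rate is solvable. As in \cite{LWY}, equilibria are sought among linear feedbacks.

For $d=1$, we prove existence, uniqueness and the absence of overshooting for every $C^2$ mixture of exponentials, finite or not (Theorem \ref{thm:one}). The cost advantage may pass back and forth between the players. This proves the numerical observation of \cite{LWY}, and it answers the open question under the solvability assumption.

Our main result is that this theorem is false for $d=2$ (Theorem \ref{thm:two}). Take the hyperbolic function $1/(1+kt)$, the usual model of the evidence in \cite{Ainslie}. We construct a game with constant coefficients in which the opponent is cumulatively at least as influential as the supporter on every terminal time interval. Exponential discounters have a saddle point on every horizon, and so do hyperbolic discounters who can commit. Without commitment, the equilibrium overshoots by an arbitrarily large factor and then ceases to exist. The construction works under an explicit inequality on the discount function, which is also met by some mixtures of three exponentials.

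{\it Discussion of the literature.} Consistent planning goes back to Strotz \cite{Strotz}, and its formulation through spike variations to Ekeland and Lazrak \cite{EL}. Yong \cite{Yong} solved equilibrium Riccati equations for convex single-player problems with monotone weights. Sun and Yong \cite{SY} characterized closed-loop saddle points of time-consistent linear quadratic games. Lei and Pun \cite{LP} study time-inconsistent games through nonlocal parabolic systems. General mixtures of exponentials are studied in \cite{EWZ,Weitzman}.

The closest work is \cite{LWY}. The closest nonexistence result we know is due to Chen, Li and Wang \cite{CLW}. For $(1+t)^{-p}$ with $p>1$, they give a two-dimensional infinite-horizon control problem with no stationary linear equilibrium. Our obstruction occurs on a finite horizon, excludes time-dependent linear feedbacks, and also occurs for $p\le1$.

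The proofs borrow four classical devices: reduction to the predicted terminal output \cite{HBB}, positivity of resolvents of log-convex kernels \cite{Miller}, storage functions \cite{Willems}, and stabilization by oscillation \cite{Meerkov}. The particular storage function and the construction of the counterexample are, to our knowledge, new.

\section{The model}

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\mathbb F$, and let $T>0$. For matrices, $|\cdot|$ is the operator norm, and $\succeq$, $\succ$ denote the usual order on symmetric matrices. We write $(f*g)(r)=\int_0^rf(r-q)g(q)\,dq$.

\medskip\noindent{\bf Objectives and policies.} The state $X\in\R^n$ satisfies
\begin{equation}\label{state}
dX(s)=[AX(s)+B_1(s)u_1(s)+B_2(s)u_2(s)]\,ds+\sigma X(s)\,dW(s),\qquad X(t)=x.
\end{equation}
Here $A$ is a constant matrix, $\sigma\in\R$, and $B_1,B_2$ are deterministic and continuous. The controls are progressively measurable and square integrable. Player 1 maximizes, and Player 2 minimizes,
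\begin{equation}\label{payoff}
J(t,x;u_1,u_2)=\E\Big\{\alpha(T-t)|CX(T)|^2+\int_t^T\alpha(s-t)\big(-|u_1(s)|^2+|u_2(s)|^2\big)ds\Big\}.
\end{equation}
The matrix $C\in\R^{d\times n}$ has rank $d$, and we call $d$ the {\it number of outputs}. Further state variables allow lobbying to act with a lag. After rescaling $u_2$, the game of \cite{LWY} is the case
\begin{equation}\label{source}
n=d=1,\qquad A=0,\qquad C=B_1=1,\qquad B_2=R^{-1/2}.
\end{equation}

\medskip\noindent{\bf Discounting.} Throughout, $\alpha\in C^2([0,\infty))$ is positive, $\alpha(0)=1$, and the discount rate $-\alpha'/\alpha$ is nonincreasing and nonnegative. Its initial value $\rho_0$ is the {\it short-run rate}, and its limit $\rho$ is the {\it long-run rate}. Put
$$a(r)=e^{\rho r}\alpha(r),\qquad m=\rho_0-\rho=-a'(0).$$
Then $a$ is nonincreasing and log-convex, and $a'/a\to0$ at infinity.

We call $\alpha$ a {\it mixture of exponentials} if $\alpha(t)=\int e^{-\beta t}\mu(d\beta)$ for a probability measure $\mu$ on $[0,\infty)$. In that case $\rho=\min\operatorname{supp}\mu$. In \cite{LWY}, $\mu$ has two atoms. A gamma distribution gives $(1+kt)^{-p}$, with $\rho=0$ and $\rho_0=pk$.

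\medskip\noindent{\bf Net influence.} The variable $r=T-t$ denotes the time to go. Set $\cB=B_2B_2^\top-B_1B_1^\top$ and
\begin{equation}\label{S}
D(r)=e^{(\sigma^2-\rho)r/2}Ce^{Ar},\qquad S(r)=D(r)\cB(T-r)D(r)^\top,\qquad \Sigma(r)=\int_0^rS(q)\,dq.
\end{equation}
The $d\times d$ matrix $S$ measures the advantage of Player 2 in moving the outputs, and $\Sigma$ is her cumulative advantage. In the case \eqref{source}, the assumption $R\le1$ is equivalent to $S\ge0$, and also to $\Sigma\ge0$.

To a symmetric $d\times d$ matrix function $\Gamma$ we associate the feedbacks $u_i=\Theta_iX$ given by
\begin{equation}\label{gains}
\Theta_1=B_1^\top P,\qquad \Theta_2=-B_2^\top P,\qquad P(T-r)=D(r)^\top\Gamma(r)D(r).
\end{equation}

\section{Zero-Sum Games with Constant Discounting or Precommitment}

At a constant rate $\delta$, the Riccati equation of the game reduces through \eqref{gains} to
\begin{equation}\label{ric}
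\Gamma_\delta'=-\Gamma_\delta S\Gamma_\delta-(\delta-\rho)\Gamma_\delta,\qquad\Gamma_\delta(0)=I.
\end{equation}
For $\delta=\rho$ the solution is $\Gamma_\rho=(I+\Sigma)^{-1}$. It exists on $[0,T]$ exactly when
\begin{equation}\label{long}
I+\Sigma(r)\succ0,\qquad 0\le r\le T.
\end{equation}
A {\it closed-loop saddle point} is a pair of feedbacks from which neither player gains by deviating on the whole of $[t,T]$. The {\it precommitment game} is \eqref{state}--\eqref{payoff} with $t$ held fixed.

\begin{proposition}[\bf Time-consistent benchmarks]\label{prop:bench}
Assume \eqref{long}. For every constant $\delta\ge\rho$, equation \eqref{ric} has a solution on $[0,T]$ with $0\prec\Gamma_\delta\preceq\Gamma_\rho$, and its feedbacks are a closed-loop saddle point at rate $\delta$. The precommitment game also has a closed-loop saddle point, for every $t\in[0,T)$.
\end{proposition}

All proofs are in the Appendix.

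\section{Zero-Sum Games with Non-constant Discounting}

\subsection{Equilibrium definition}

We impose the local saddle property of \cite{LWY} at every initial pair.

\begin{definition}[\bf Linear closed-loop equilibrium]
Let $\Theta_1,\Theta_2$ be deterministic, square integrable matrix functions on $[0,T]$. Given $(t,x)$ and a control $u_i$, let Player $i$ use $u_i$ on $[t,t+\e)$ and the feedback $\Theta_i$ afterwards, while the other player keeps her feedback throughout. Let $\Delta_i^\e$ be the resulting change in $J(t,x;\cdot)$. The pair $(\Theta_1,\Theta_2)$ is an {\it equilibrium} if
$$\limsup_{\e\downarrow0}\Delta_1^\e/\e\le0\le\liminf_{\e\downarrow0}\Delta_2^\e/\e$$
for all $(t,x)\in[0,T)\times\R^n$ and all $u_1,u_2$.\footnote{Both inequalities are written with upper limits in \cite{LWY}. The proof of Proposition \ref{prop:char} applies to either convention.}
\end{definition}

For symmetric matrix functions $S$ and $f$, let $\cE(S,f)$ denote the following equation for a continuous symmetric $\Gamma$:
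\begin{equation}\label{ERE}
Y'=S\Gamma Y,\quad Y(0)=I,\qquad Y^\top\Gamma Y=f+a*(Y^\top\Gamma S\Gamma Y).
\end{equation}
In the case \eqref{source}, $\cE(S,aI)$ is an integral form of the equilibrium Riccati equation of \cite{LWY}. To prove nonexistence, we need its solvability to be necessary as well as sufficient.

\begin{proposition}[\bf Characterization]\label{prop:char}
An equilibrium exists if and only if $\cE(S,aI)$ has a solution $\Gamma$ on $[0,T]$. The equilibrium is then unique up to null sets and is given by \eqref{gains}.
\end{proposition}

\subsection{One output: well-posedness without overshooting}

\begin{theorem}[\bf One output]\label{thm:one}
Let $d=1$, let $\alpha$ be a $C^2$ mixture of exponentials, and assume \eqref{long}. Then there is a unique equilibrium, and
$$\Gamma_{\rho_0}(r)\le\Gamma(r)\le\Gamma_\rho(r),\qquad0\le r\le T.$$
At each time, each player's equilibrium feedback is therefore a convex combination of her saddle feedbacks at the short-run and long-run rates.
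\end{theorem}

No sign condition is placed on $S$. Assumption \eqref{long} cannot be weakened for this class of discount functions, since it is necessary when $\alpha(t)=e^{-\rho t}$. In the case \eqref{source} it reads
$$\Big(1-\frac1R\Big)\int_0^Te^{(\sigma^2-\rho)r}dr<1.$$
This covers all $R\le1$ and an interval of values $R>1$. Taking $B_2=0$ gives the consistent plan of Player 1 acting alone whenever $\int_0^Te^{(\sigma^2-\rho)r}dr<1$.

\subsection{Two outputs: overshooting and nonexistence}

When the coefficients are constant, $S$ and $\Sigma$ are defined for all $r\ge0$ and do not depend on $T$.

\begin{theorem}[\bf Two outputs]\label{thm:two}
There is an absolute constant $K_0$ with the following property. Suppose that, for some $\tau>0$,
\begin{equation}\label{tail}
\tau^3|a'(\tau)|\ge K_0\,\Lambda^2\log\frac{e\tau}{\Lambda},\qquad\text{where }\Lambda=\int_0^\tau a(r)\,dr.
\end{equation}
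Then for every $\sigma\in\R$ there are a dimension $n$, constant matrices $A\in\R^{n\times n}$, $B_1,B_2\in\R^{n\times2}$, $C\in\R^{2\times n}$, and a number $T^*\in(0,\infty)$ such that:
\begin{enumerate}
\item[\rm(i)] $\Sigma(r)\succeq0$ for all $r\ge0$. Hence, on every horizon, closed-loop saddle points exist at all constant rates $\delta\ge\rho$ and under precommitment.
\item[\rm(ii)] A linear closed-loop equilibrium exists if and only if $T<T^*$.
\item[\rm(iii)] The equilibrium feedback pair is unbounded over $0\le t\le T<T^*$. The constant-rate saddle feedbacks are bounded there, uniformly in $\delta\ge\rho$.
\end{enumerate}
If time-dependent $B_1,B_2$ are allowed, the same $S$, and hence the same threshold $T^*$, can be obtained on any given horizon with $n=2$, $A=0$ and $C=I$.
\end{theorem}

\begin{corollary}[\bf Hyperbolic and three-rate discounting]\label{cor}
The conclusions of Theorem \ref{thm:two} hold for
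\begin{enumerate}
\item[\rm(a)] $\alpha(t)=(1+kt)^{-p}$, for all $k>0$ and $0<p<2$;
\item[\rm(b)] $\alpha(t)=\lambda e^{-\rho t}+\lambda e^{-(\rho+\lambda)t}+(1-2\lambda)e^{-\gamma t}$, for any fixed $\gamma>\rho\ge0$ and all sufficiently small $\lambda>0$.
\end{enumerate}
\end{corollary}

The example works as follows. The terminal reward is so remote that, after normalization by the long-run rate, the active selves weigh it almost equally. During one period the lobbying advantage rotates between the two outputs. In one direction Player 1 spends more than Player 2 throughout this period, yet the rotation prevents her from gaining a cumulative advantage. Selves who act earlier give that expenditure less weight relative to the reward, and so they value the output more. A long period of mild lobbying by Player 1, placed earlier still, amplifies this small disagreement until the equilibrium overshoots.

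\subsection{Conclusion}

With one output, the long-run rate is a reliable benchmark for every $C^2$ mixture of exponentials. With two outputs it can fail for ordinary hyperbolic discounting, and it can fail once a single exponential is added to the specification of \cite{LWY}.

The scalar assumption $R\le1$ has two matrix versions. The pointwise version $S\succeq0$ turns \eqref{ERE} into the equation of a convex single-player problem, of the type treated in \cite{Yong}. The cumulative version $\Sigma\succeq0$ suffices for the time-consistent benchmarks, but Theorem \ref{thm:two} shows that it does not suffice for consistent planning.

We have not optimized $K_0$ or the dimension $n$ of the example with constant coefficients. Our results do not decide the hyperbolic case $p\ge2$ with two outputs, and they do not address nonlinear strategies.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:bench}}

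Let the rate be a continuous function $\delta(s)\ge\rho$ of calendar time. The precommitment game at $t$ is the case $\delta(s)=-\alpha'(s-t)/\alpha(s-t)$. Let $H$ solve
$$H'=S+(\delta(T-r)-\rho)H,\qquad H(0)=I.$$
The difference $G=H-I-\Sigma$ satisfies $G'=(\delta-\rho)(G+I+\Sigma)$ and $G(0)=0$. By \eqref{long}, $G\succeq0$, so $H\succeq I+\Sigma\succ0$. Thus $H^{-1}$ solves \eqref{ric} and $H^{-1}\preceq\Gamma_\rho$. The matrix $P$ associated with $H^{-1}$ by \eqref{gains} satisfies
$$\dot P+A^\top P+PA+(\sigma^2-\delta)P-P\cB P=0,\qquad P(T)=C^\top C.$$
By It\^o's formula, the payoff of any pair of controls is
$$x^\top P(t)x+\E\int_t^Te^{-\int_t^s\delta}\big(-|u_1-\Theta_1X|^2+|u_2-\Theta_2X|^2\big)ds.$$
The saddle property follows. \qed

\subsection{Two auxiliary results}

For a solution of \eqref{ERE}, we write
$$V=Y^\top\Gamma Y,\qquad \ell=Y^\top\Gamma S\Gamma Y,\qquad\text{so that}\quad V=f+a*\ell.$$

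\begin{lemma}[\bf Local theory]\label{lem:local}
Let $S$ be locally integrable and $f$ continuous. Then $\cE(S,f)$ has a unique maximal solution, which can be continued as long as $\Gamma$ is bounded. Solvability on a compact interval persists under small perturbations of $S$ in $L^1$ and of $f,a$ in the uniform norm, and $\Gamma$ depends continuously on these data in the uniform norm.
\end{lemma}

\begin{proof}
With $Z=Y^{-1}$ we have $\Gamma=Z^\top VZ$, and \eqref{ERE} is equivalent to
$$Z=I-1*(ZSZ^\top VZ),\qquad V=f+a*(VZSZ^\top V).$$
This Volterra system has locally bounded kernels and polynomial nonlinearities with integrable coefficients. The contraction principle and Gronwall's inequality give local existence, uniqueness, continuous dependence, and continuation while $(Z,V)$ is bounded. A bound on $\Gamma$ bounds $Y$ and $Z$ through their linear equations, and hence bounds $V$.
\end{proof}

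\begin{lemma}[\bf Short-run comparison]\label{lem:short}
A solution of $\cE(S,aI)$ is positive definite, and $H=\Gamma^{-1}$ satisfies $H'\preceq S+mH$ almost everywhere.
\end{lemma}

\begin{proof}
Let $b$ solve the linear Volterra equation $b+a'*b=a''+ma'$. Integration gives $a*b=a'+ma$. Put $\varrho=-a'/a$, which is nonincreasing. Adding $\varrho(r)$ times the second identity to the first yields
$$b(r)=-\varrho'(r)a(r)+\int_0^r[\varrho(r-q)-\varrho(r)]\,a(r-q)\,b(q)\,dq.$$
The forcing term and the kernel are nonnegative, so $b\ge0$.

Differentiating $V=aI+a*\ell$ gives $V'=\ell-mV+b*V$. Differentiating $V=Y^\top\Gamma Y$ gives
\begin{equation}\label{Vprime}
V'=\ell+Y^\top(\Gamma'+\Gamma S\Gamma)Y.
\end{equation}
Hence $Y^\top(\Gamma'+\Gamma S\Gamma+m\Gamma)Y=b*V$. The right side is positive semidefinite up to the first time at which $\Gamma$ is singular. Before that time $H'\preceq S+mH$, so $H$ stays bounded. Therefore no such time exists.
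\end{proof}

\subsection{Proof of Proposition \ref{prop:char}}

Given square integrable $\Theta_1,\Theta_2$, put $A_\Theta=A+B_1\Theta_1+B_2\Theta_2$. Let the jointly continuous function $\Pi(t,s)$ solve
\begin{equation}\label{lyap}
\begin{gathered}
\partial_s\Pi+\Pi A_\Theta+A_\Theta^\top\Pi+\sigma^2\Pi+\alpha(s-t)(\Theta_2^\top\Theta_2-\Theta_1^\top\Theta_1)=0,\\
\Pi(t,T)=\alpha(T-t)C^\top C.
\end{gathered}
\end{equation}
Let $X^\e$ be the state when Player $i$ deviates, and put $v=u_i-\Theta_iX^\e$. It\^o's formula gives
\begin{equation}\label{dev}
(-1)^i\Delta_i^\e=\E\int_t^{t+\e}\Big\{\alpha(s-t)|v|^2+2\big\langle[\alpha(s-t)\Theta_i+(-1)^iB_i^\top\Pi(t,s)]X^\e,v\big\rangle\Big\}ds.
\end{equation}
We claim that the pair is an equilibrium if and only if
\begin{equation}\label{foc}
\Theta_i(s)=-(-1)^iB_i(s)^\top P(s)\quad\text{a.e. for }i=1,2,\qquad\text{where }P(s)=\Pi(s,s).
\end{equation}
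Under \eqref{foc}, the square bracket in \eqref{dev} tends to zero uniformly as $\e\to0$. The integrand is then at least $-o(1)|X^\e|^2$, which proves sufficiency. Conversely, let $t$ be an $L^2$ Lebesgue point of $\Theta_i$, and take $u_i$ constant. After division by $\e$, \eqref{dev} converges to
$$|v_0|^2+2\big\langle[\Theta_i(t)+(-1)^iB_i(t)^\top P(t)]x,v_0\big\rangle,\qquad v_0=u_i-\Theta_i(t)x.$$
This is nonnegative for all $x$ and $v_0$ only if \eqref{foc} holds at $t$.

Under \eqref{foc}, we have $A_\Theta=A-\cB P$. Let $\Xi$ solve $\dot\Xi=(A-\cB P)\Xi$ with $\Xi(T)=I$. Variation of constants in \eqref{lyap} gives
$$(\Xi^\top P\Xi)(t)=e^{\sigma^2(T-t)}\alpha(T-t)C^\top C+\int_t^Te^{\sigma^2(s-t)}\alpha(s-t)(\Xi^\top P\cB P\Xi)(s)\,ds.$$
Conversely, a continuous symmetric solution $P$ of this equation defines feedbacks that satisfy \eqref{foc}.

Define $\hat D,\hat S$ as in \eqref{S}, with $I_n$ in place of $C$. Substitute $P(T-r)=\hat D^\top\hat\Gamma\hat D$ and $\hat Y(r)=e^{Ar}\Xi(T-r)$. The last equation becomes $\cE(\hat S,aC^\top C)$ for $\hat\Gamma$.

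Finally, $S=C\hat SC^\top$. If $\Gamma$ solves $\cE(S,aI)$, then $\hat\Gamma=C^\top\Gamma C$ satisfies $C\hat Y=YC$, and so solves $\cE(\hat S,aC^\top C)$. Since $C$ has full row rank, $C^\top\Gamma C$ is bounded exactly when $\Gamma$ is. By Lemma \ref{lem:local}, the two equations have the same maximal interval, and their unique solutions correspond. \qed

\subsection{Proof of Theorem \ref{thm:one}}

The upper bound rests on the following inequality.

\begin{lemma}[\bf A dissipation inequality]\label{lem:storage}
Let $m,c_1,\dots,c_N>0$ and $0=\gamma_1<\dots<\gamma_N$. Let $M$ be continuous on $[0,r_1]$, and let $\eta_j'=M-\gamma_j\eta_j$ with $\eta_j(0)=0$. Suppose that
\begin{equation}\label{kelvin}
V=\frac Mm+\sum_{j=1}^Nc_j\eta_j
\end{equation}
is positive on $[0,r_1]$. Then the solution of $F'=M(1-2F/V)$, $F(0)=0$, is nonnegative.
\end{lemma}

\begin{proof}
{\bf Step 1: Coordinates.} For $\eta\in\R^N$, set $\eta_{N+1}=0$ and
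$$\kappa_k=\sum_{j\le k}c_j,\qquad s_k=\sum_{j\le k}c_j\eta_j,\qquad\theta_k=s_k-\kappa_k\eta_{k+1}.$$
With $\theta_0=0$ we have
\begin{equation}\label{incr}
\theta_k-\theta_{k-1}=\kappa_k(\eta_k-\eta_{k+1}).
\end{equation}
Thus $\theta_1,\dots,\theta_N$ are linear coordinates on $\R^N$. Let $\mathcal K$ be the cone where they are all positive.

Let $\pi_k\eta=(\eta_1,\dots,\eta_k,0,\dots,0)$. Its $\theta$-coordinates are $(\theta_1,\dots,\theta_{k-1},s_k,\dots,s_k)$. We have $s_N=\theta_N$ and $\kappa_{k+1}s_k=\kappa_ks_{k+1}+c_{k+1}\theta_k$. So $s_k$ is a convex combination of $\theta_k,\dots,\theta_N$. In the $\theta$-coordinates, $\pi_k$ is therefore a stochastic matrix, and it preserves $\mathcal K$.

\medskip\noindent{\bf Step 2: A convex storage function.} On $\mathcal K$, put $\Psi_1=\theta_1/(\kappa_1+2)$. For $k\ge2$, let $\Psi_k$ be the value at $\theta=\theta_k$ of the solution of
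\begin{equation}\label{flow}
\kappa_k\frac{d\psi}{d\theta}=1-\frac{2\psi}{\theta},\qquad\psi(\theta_{k-1})=\Psi_{k-1}.
\end{equation}
The function $\Psi_1$ satisfies the same differential equation with $k=1$. Solving these linear equations, we find that $\Psi=\Psi_N$ equals
$$\Psi=\frac{\theta_N}{\kappa_N+2}+\sum_{k=1}^{N-1}\Big(\frac1{\kappa_k+2}-\frac1{\kappa_{k+1}+2}\Big)\,\theta_k\prod_{j=k+1}^N\Big(\frac{\theta_{j-1}}{\theta_j}\Big)^{2/\kappa_j}.$$
Since $\kappa_k$ increases, the coefficients are positive, and the $k$th monomial has the form $\theta_k\prod_{j>k}(\theta_j/\theta_k)^{-p_j}$ with all $p_j>0$. This is the perspective of the convex function $\prod x_j^{-p_j}$. Hence $\Psi$ is positive and convex on $\mathcal K$.

Taking gradients with respect to $\eta$ and writing $\mathbf 1=(1,\dots,1)$, we claim that
\begin{equation}\label{grad}
\nabla\Psi(\eta)\cdot\mathbf 1=1-\frac{2\Psi}{\theta_N},\qquad\nabla\Psi(\eta)\cdot(\eta-\pi_k\eta)\ge0\quad(1\le k<N).
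\end{equation}
Translation along $\mathbf 1$ changes only $\theta_N$, at speed $\kappa_N$. So the equality follows from \eqref{flow}.

For the inequality, start at $\pi_k\eta$, where $\theta_k=\dots=\theta_N=s_k$. Put $\omega=1-2\Psi(\pi_k\eta)/s_k$. Replace the last $N-k$ entries of $\pi_k\eta$ by small numbers $\zeta_{k+1},\dots,\zeta_N$, and set $\zeta_{N+1}=0$. The coordinates $\theta_1,\dots,\theta_{k-1}$ do not move, and $\theta_k$ moves by $-\kappa_k\zeta_{k+1}$. By \eqref{flow}, $\Psi_k$ changes by $-\omega\zeta_{k+1}+O(|\zeta|^2)$. By \eqref{incr} and \eqref{flow},
$$\Psi_j-\Psi_{j-1}=\omega(\zeta_j-\zeta_{j+1})+O(|\zeta|^2),\qquad j>k.$$
The first-order terms sum to zero. Thus $\nabla\Psi(\pi_k\eta)\cdot(\eta-\pi_k\eta)=0$. The gradient of a convex function is monotone, so \eqref{grad} follows.

\medskip\noindent{\bf Step 3: Comparison.} Add $\e>0$ to $\eta_1(\cdot)$, and put $V_\e=V+c_1\e$. Because $\gamma_1=0$, the modified path satisfies
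$$\eta'=M\mathbf 1-\sum_{k=1}^{N-1}(\gamma_{k+1}-\gamma_k)(\eta-\pi_k\eta),\qquad M=m(V_\e-\theta_N).$$
By Step 1, in the $\theta$-coordinates this is a linear system with nonnegative off-diagonal entries. Its only forcing term is $\kappa_NmV_\e>0$, in the last coordinate. Initially every $\theta_k$ equals $c_1\e$, so the path stays in $\mathcal K$.

By \eqref{grad}, the positive function $\psi(r)=\Psi(\eta(r))$ satisfies
$$\psi'\le M\Big(1-\frac{2\psi}{\theta_N}\Big)=M\Big(1-\frac{2\psi}{V_\e}\Big)-\frac{2\psi M^2}{m\theta_NV_\e}\le M\Big(1-\frac{2\psi}{V_\e}\Big).$$
Hence the solution of $F_\e'=M(1-2F_\e/V_\e)$ with $F_\e(0)=\psi(0)=O(\e)$ is positive. As $\e\to0$, it converges to $F$.
\end{proof}

\noindent{\bf Completion of the proof of Theorem \ref{thm:one}.} Suppose first that
\begin{equation}\label{finite}
a(r)=\lambda_0+\sum_{i=1}^N\lambda_ie^{-\beta_ir},\qquad N\ge1,\quad 0<\beta_1<\dots<\beta_N,
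\end{equation}
with positive weights of sum one. We work on a compact subinterval $[0,r_1]$ of the maximal interval of $\cE(S,a)$. By Lemma \ref{lem:short}, $V>0$ there.

Put $M=\ell-V'=-a'-a'*\ell$. From \eqref{Vprime},
$$H'=S+\frac M{(Y\Gamma)^2},\qquad\frac{(Y\Gamma)'}{Y\Gamma}=-\frac MV.$$
So $F=(Y\Gamma)^2(H-1-\Sigma)$ satisfies $F'=M(1-2F/V)$ and $F(0)=0$.

To verify \eqref{kelvin}, extend $\ell$ by zero beyond $r_1$, and extend $V$ and $M$ by their convolution formulas. The Laplace transform of $-a'$ is $\varphi(z)=\sum_{i\ge1}\lambda_i\beta_i/(z+\beta_i)$, and that of $a$ is $(1-\varphi)/z$. Hence the transform of $V$ is that of $M$ multiplied by $(1-\varphi)/(z\varphi)$.

The function $\varphi$ has exactly $N-1$ zeros, one between each pair of consecutive poles, and $\varphi'<0$ at each of them. Write them as $-\gamma_j$, with $0<\gamma_2<\dots<\gamma_N$. Since $z\varphi(z)\to m$ at infinity, partial fractions give, with $\gamma_1=0$,
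$$\frac{1-\varphi(z)}{z\varphi(z)}=\frac1m+\sum_{j=1}^N\frac{c_j}{z+\gamma_j},\qquad c_1=\frac{\lambda_0}{1-\lambda_0},\qquad c_j=\frac{-1}{\gamma_j\varphi'(-\gamma_j)}\quad(j\ge2).$$
All $c_j$ are positive, so \eqref{kelvin} holds. Lemma \ref{lem:storage} gives $H\ge1+\Sigma$, that is, $0<\Gamma\le\Gamma_\rho$. By Lemma \ref{lem:local}, the solution exists on $[0,T]$.

For a general mixture, $a$ is a uniform limit on $[0,T]$ of functions of the form \eqref{finite}. By Lemma \ref{lem:local}, the bounds $0\le\Gamma\le\Gamma_\rho$ pass to the limit on compact subsets of the maximal interval. That interval is therefore all of $[0,T]$.

Finally, $1/\Gamma_{\rho_0}$ satisfies the inequality of Lemma \ref{lem:short} with equality, and has the same initial value as $H$. Hence $\Gamma\ge\Gamma_{\rho_0}$. Proposition \ref{prop:char} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:two}}

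The second dimension is used through the next lemma. It provides a symmetric matrix $L$ with a constant negative diagonal entry, for which all solutions of $z'=-Lz$ nevertheless decay.

\begin{lemma}[\bf A rotating advantage]\label{lem:rot}
There are absolute constants $c\in(0,1]$ and $K_1\ge1$ such that, for
$$L(s)=\begin{pmatrix}2\sqrt3\cos4s+3c&\sqrt3\sin4s\\ \sqrt3\sin4s&-c\end{pmatrix},$$
we have $|L|\le7$, and the transition matrix of $z'=-Lz$ satisfies $|U(s,s')|\le K_1e^{-c(s-s')}$ for $s\ge s'$.
\end{lemma}

\begin{proof}
Let $O(\phi)$ be the rotation by the angle $\phi$, and let $J_0=\operatorname{diag}(1,-1)$. Then
$$L=(\sqrt3\cos4s+c)I+L_c,\qquad L_c=\sqrt3\,O(2s)J_0O(-2s)+2cJ_0.$$
In particular $|L|\le2\sqrt3+3\le7$. For $c=0$, the fundamental matrix of $z'=-L_cz$ is $O(2s)e^{sQ}$, where
$$Q=\begin{pmatrix}-\sqrt3&2\\-2&\sqrt3\end{pmatrix},\qquad Q^2=-I.$$
The monodromy matrix over the period $\pi/2$ is thus $-Q$, which has trace zero.

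For small $c>0$, the monodromy matrix has trace in $(-2,2)$. Its determinant is one because $L_c$ is traceless. Its eigenvalues are then distinct and of modulus one, so the transition matrices of $z'=-L_cz$ are uniformly bounded. The scalar part of $L$ contributes $e^{-c(s-s')}$ times a bounded factor.
\end{proof}

Fix the absolute constants
$$\nu=\frac c{1000K_1^2},\qquad K_0=\frac{4000}{c\nu}.$$
In Steps 1--3 we produce overshooting for the auxiliary equation $\cE(S^0,I)$, in which the weight of the terminal reward is constant. Steps 4--6 turn this into the required game.

\medskip\noindent{\bf Step 1: Prescribing the payoff flow.} Let $\ell$ be a piecewise continuous symmetric $2\times2$ matrix function on $[0,\tau]$ such that $V=I+a*\ell\succ0$. Define
$$Y'=YV^{-1}\ell,\quad Y(0)=I,\qquad S^0=YV^{-1}\ell V^{-1}Y^\top,\qquad\Gamma^0=(Y^\top)^{-1}VY^{-1}.$$
Substitution shows that $\Gamma^0$ solves $\cE(S^0,I)$. Write $\Sigma^0(r)=\int_0^rS^0=Y\Phi Y^\top$. Then
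\begin{equation}\label{Phi}
\Phi'=V^{-1}\ell V^{-1}-V^{-1}\ell\Phi-\Phi\ell V^{-1},\qquad\Phi(0)=0.
\end{equation}

\medskip\noindent{\bf Step 2: Choice of the flow.} With $\tau,\Lambda$ as in \eqref{tail}, put
$$h=\frac\tau5,\qquad\e=\frac\nu\Lambda,\qquad g=c\e h^2|a'(\tau)|,\qquad\e_1=\frac g{32\Lambda},\qquad\chi=e^{-\e_1h}.$$
Convexity gives $a(r)\ge(\tau-r)|a'(\tau)|$ on $[0,\tau]$. So $\Lambda\ge\tau^2|a'(\tau)|/2$, and $g\le\nu$. By \eqref{tail} and $\Lambda\le\tau$,
$$\e_1h=\frac{\tau^3|a'(\tau)|}{K_0\Lambda^2}\ge\log\frac{e\tau}\Lambda\ge1.$$
Thus $\chi\le\Lambda/\tau$, while $g=160(\Lambda/\tau)\e_1h\ge160\Lambda/\tau$. In summary,
\begin{equation}\label{small}
160\chi\le g\le\nu.
\end{equation}

Let $\uv=(0,1)^\top$. Define $\ell$ and $V=I+a*\ell$ together by
$$\ell(r)=\begin{cases}
\e_1V(r),&0\le r<h,\\
\e L(\e r),&h\le r<2h,\\
\e_1V(r),&2h\le r<3h,\\
0,&3h\le r<4h,\\
-\e_1V(r)\uv\uv^\top V(r),&4h\le r\le5h.
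\end{cases}$$
This is a Volterra equation with a locally Lipschitz nonlinearity. The second interval contributes at most $7\e\Lambda=7\nu$ to $|V-I|$. As long as $|V|\le2$, the other intervals together contribute at most $4\e_1\Lambda=g/8$. By continuation, $V$ exists on $[0,\tau]$, and
\begin{equation}\label{Vbound}
|V-I|\le8\nu\le\tfrac12,\qquad|V^{-1}-I|\le16\nu.
\end{equation}

Put $v=\uv^\top V\uv\in[\frac12,\frac32]$. Since $\uv^\top L\uv=-c$, for $r\ge2h$ we have
$$|v(r)-1+w(r)|\le\frac g8,\qquad w(r)=c\e\int_h^{2h}a(r-q)\,dq.$$
The function $w$ is nonincreasing. By convexity of $a$,
$$w(3h)-w(4h)=c\e\int_h^{2h}[a(q)-a(q+h)]\,dq\ge g.$$
With $\bar v=1-w(3h)+g/8$, it follows that
\begin{equation}\label{rebound}
v\le\bar v\ \text{ on }[2h,3h],\qquad v\ge\bar v+\tfrac34g\ \text{ on }[4h,5h].
\end{equation}
In particular, $\frac12\le\bar v<\bar v+\frac34g\le\frac32$.

\medskip\noindent{\bf Step 3: Overshooting in the auxiliary equation.} We show that there is a vector $\xi\ne0$ such that
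\begin{equation}\label{over}
\Sigma^0\succeq0\ \text{ on }[0,\tau],\qquad\xi^\top\Sigma^0(\tau)\xi\ge10\,\xi^\top\Gamma^0(\tau)^{-1}\xi.
\end{equation}

{\it The interval $[0,h]$.} Here \eqref{Phi} reads $\Phi'=\e_1(V^{-1}-2\Phi)$. So $\Phi\succeq0$. By \eqref{small} and \eqref{Vbound}, $|2\Phi(h)-I|\le16\nu+\chi^2\le17\nu$.

{\it The interval $[h,2h]$.} Put $E=2\Phi-I$ and $G=V^{-1}-I$. Then
$$E'=-\ell E-E\ell+\mathcal R,\qquad\mathcal R=V^{-1}\ell G+G\ell V^{-1}-G\ell E-E\ell G.$$
As long as $|E|\le1$, we have $|\mathcal R|\le6\cdot7\e\cdot16\nu=672\e\nu$. Variation of constants and Lemma \ref{lem:rot} then give
$$|E|\le K_1^2\Big(17\nu+\frac{336\nu}c\Big)<\frac12.$$
By continuity this holds on the whole interval, so $\Phi\succ0$ there.

{\it The interval $[2h,3h]$.} Again $\Phi'=\e_1(V^{-1}-2\Phi)$, and $\Phi$ stays positive definite. The Cauchy--Schwarz inequality gives $V^{-1}\succeq\uv\uv^\top/v$. So, by \eqref{rebound},
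$$\Phi(3h)\succeq\int_{2h}^{3h}\e_1e^{-2\e_1(3h-q)}V(q)^{-1}dq\succeq\frac{1-\chi^2}{2\bar v}\,\uv\uv^\top.$$

{\it The interval $[3h,4h]$.} Both $Y$ and $\Sigma^0$ are constant. With $y=Y(4h)\uv\ne0$, we obtain
$$\Sigma^0(4h)\succeq\frac{1-\chi^2}{2\bar v}\,yy^\top.$$

{\it The interval $[4h,5h]$.} Now $(Y\uv)'=-\e_1vY\uv$. Therefore
$$Y(r)\uv=\omega(r)y,\qquad S^0(r)=-\e_1\omega(r)^2yy^\top,\qquad\omega(r)=\exp\Big(-\e_1\int_{4h}^rv\Big).$$
By \eqref{rebound}, $\int_{4h}^{5h}\e_1\omega^2\le1/(2\bar v+\frac32g)$. Throughout the interval, it follows that
$$\Sigma^0\succeq\frac12\Big(\frac{1-\chi^2}{\bar v}-\frac1{\bar v+\frac34g}\Big)yy^\top\succeq\frac12\Big(\frac g3-2\chi\Big)yy^\top\succeq\frac g8\,yy^\top.$$
This proves the first part of \eqref{over}. Since $v\ge\frac12$, we have $\omega(\tau)^2\le\chi$, and hence
$$q_0:=y^\top\Gamma^0(\tau)y=\frac{v(\tau)}{\omega(\tau)^2}\ge\frac1{2\chi}\ge\frac{80}g.$$
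Take $\xi=\Gamma^0(\tau)y$. Then $\xi^\top\Gamma^0(\tau)^{-1}\xi=q_0$, whereas $\xi^\top\Sigma^0(\tau)\xi\ge gq_0^2/8\ge10q_0$. This proves \eqref{over}.

\medskip\noindent{\bf Step 4: A remote terminal reward.} For $r_0>0$, set $r_1=r_0+\tau$ and
$$S^1=0\ \text{ on }[0,r_0),\qquad S^1(r_0+r)=S^0(r)/a(r_0)\ \text{ for }0\le r\le\tau.$$
Let $\Gamma$ solve $\cE(S^1,aI)$, and write $H=\Gamma^{-1}$ and $\Sigma^1(r)=\int_0^rS^1$. On $[0,r_0]$ we have $\Gamma=aI$ and $Y=I$. After $r_0$, the equation says that $\Gamma(r_0+\cdot)/a(r_0)$ solves $\cE(S^0,f)$ with
$$f(r)=\frac{a(r_0+r)}{a(r_0)}\,I.$$
Since $a'/a\to0$, this $f$ tends to $I$ uniformly on $[0,\tau]$ as $r_0\to\infty$. By Lemma \ref{lem:local}, $\Gamma$ exists on $[0,r_1]$ for large $r_0$, and $a(r_0)H(r_1)\to\Gamma^0(\tau)^{-1}$. Also $a(r_0)\Sigma^1(r_1)=\Sigma^0(\tau)$. By \eqref{over}, we can fix $r_0$ so that
\begin{equation}\label{over2}
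\xi^\top\Sigma^1(r_1)\xi>2\,\xi^\top H(r_1)\xi.
\end{equation}

\medskip\noindent{\bf Step 5: Blow-up.} We have $m>0$ because $a'(\tau)\ne0$. Put $r_2=r_1+1/m$. Extend $S^1$ by $-m\Sigma^1(r_1)$ on $(r_1,r_2]$, and by zero afterwards. Then $\Sigma^1\succeq0$ on $[0,\infty)$.

For any symmetric $S$, a solution of $\cE(S,aI)$ on $[0,r_2]$ would satisfy, by Lemma \ref{lem:short},
\begin{equation}\label{contra}
0<e^{-1}\xi^\top H(r_2)\xi\le\xi^\top H(r_1)\xi+\int_{r_1}^{r_2}e^{-m(q-r_1)}\xi^\top S(q)\xi\,dq.
\end{equation}
For $S=S^1$, the right side is $\xi^\top[H(r_1)-(1-e^{-1})\Sigma^1(r_1)]\xi$, which is negative by \eqref{over2}. By Lemma \ref{lem:local} on $[0,r_1]$, it remains negative for all $S$ in a neighborhood $\mathcal U$ of $S^1$ in $L^1(0,r_2)$. So for every $S\in\mathcal U$, the equation $\cE(S,aI)$ has no solution on $[0,r_2]$.

\medskip\noindent{\bf Step 6: Constant coefficients.} We first find a symmetric matrix polynomial $S\in\mathcal U$ with $S\succeq S^1$ on $[0,\infty)$. The function $S^1$ is bounded and has finitely many jumps. Interpolate across the jumps on short intervals, add narrow bump functions times $I$ there, and add a small constant $\beta>0$ times $I$. This gives a continuous majorant of $S^1+\beta I$ that is as close to $S^1$ in $L^1(0,r_2)$ as we wish.

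Approximate this majorant within $\beta$ on $[0,r_2+2]$ by a symmetric matrix polynomial, and add $(r/(r_2+1))^kI$. For large $k$, the added term is negligible on $[0,r_2]$ and dominates the norm of the polynomial on $[r_2+2,\infty)$. The sum is the required $S$, and we may assume that its degree is $k$.

Put $b_1=(S-I)/2$ and $b_2=(S+I)/2$, so that $b_2b_2^\top-b_1b_1^\top=S$. Let $n=2(k+1)$, and let $\mathcal N$ be the shift $(x_0,\dots,x_k)\mapsto(x_1,\dots,x_k,0)$ on $(\R^2)^{k+1}$. Define
$$A=\mathcal N+\frac{\rho-\sigma^2}2I_n,\qquad C=(I,0,\dots,0),\qquad B_i=\begin{pmatrix}b_i(0)\\ b_i'(0)\\ \vdots\\ b_i^{(k)}(0)\end{pmatrix}.$$
Then $D(r)=(I,rI,\dots,r^kI/k!)$ and $D(r)B_i=b_i(r)$. So the net influence \eqref{S} of this game is $S$.

Since $\Sigma\succeq\Sigma^1\succeq0$, Proposition \ref{prop:bench} gives (i). By Step 5, the maximal interval of $\cE(S,aI)$ is $[0,T^*)$ with $0<T^*\le r_2$. Proposition \ref{prop:char} gives (ii).

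For (iii), note that $0\prec\Gamma_\delta\preceq I$ for all $\delta\ge\rho$, which bounds the constant-rate feedbacks. If the equilibrium feedbacks were bounded over $0\le t\le T<T^*$, the linear equation \eqref{lyap} would bound $P$. As $D$ has full row rank on $[0,T^*]$, this would bound $\Gamma$ on $[0,T^*)$, contrary to Lemma \ref{lem:local}.

For the last assertion of the theorem, take $n=2$, $A=0$, $C=I$ and $B_i(T-r)=e^{(\rho-\sigma^2)r/2}b_i(r)$. \qed

\subsection{Proof of Corollary \ref{cor}}

(a) Here $a=\alpha$. As $\tau\to\infty$, the left side of \eqref{tail} has order $\tau^{2-p}$. The right side is $O(\tau^{2-2p}\log\tau)$ if $p<1$, $O(\log^3\tau)$ if $p=1$, and $O(\log\tau)$ if $p>1$. So \eqref{tail} holds for large $\tau$ whenever $0<p<2$.

(b) Here $a(r)=\lambda+\lambda e^{-\lambda r}+(1-2\lambda)e^{-(\gamma-\rho)r}$. Take $\tau=1/\lambda$. Then $\tau^3|a'(\tau)|\ge1/(e\lambda)$. As $\lambda\to0$, $\Lambda$ stays between two positive constants, so the right side of \eqref{tail} is $O(\log(1/\lambda))$. \qed

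\begin{thebibliography}{99}

\bibitem{Ainslie} G. Ainslie, Specious reward: a behavioral theory of impulsiveness and impulse control, {\it Psychological Bulletin} 82 (1975), 463--496.

\bibitem{CLW} Y. Chen, Z. Li and H. Wang, Infinite-horizon time-inconsistent stochastic linear-quadratic optimal control problems, arXiv:2612.38251 (2026).

\bibitem{EWZ} S. Ebert, W. Wei and X. Y. Zhou, Weighted discounting: on group diversity, time-inconsistency, and consequences for investment, {\it Journal of Economic Theory} 189 (2020), 105089.

\bibitem{EL} I. Ekeland and A. Lazrak, Being serious about non-commitment: subgame perfect equilibrium in continuous time, arXiv:math/0604264 (2006).

\bibitem{HBB} Y. C. Ho, A. E. Bryson and S. Baron, Differential games and optimal pursuit-evasion strategies, {\it IEEE Transactions on Automatic Control} 10 (1965), 385--389.

\bibitem{LWY} A. Lazrak, H. Wang and J. Yong, Present-biased lobbyists in linear quadratic stochastic differential games, arXiv:2304.11577 (2023).

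\bibitem{LP} Q. Lei and C. S. Pun, Nonlocality, nonlinearity, and time inconsistency in stochastic differential games, arXiv:2112.14409.

\bibitem{Meerkov} S. M. Meerkov, Principle of vibrational control: theory and applications, {\it IEEE Transactions on Automatic Control} 25 (1980), 755--762.

\bibitem{Miller} R. K. Miller, On Volterra integral equations with nonnegative integrable resolvents, {\it Journal of Mathematical Analysis and Applications} 22 (1968), 319--340.

\bibitem{Strotz} R. H. Strotz, Myopia and inconsistency in dynamic utility maximization, {\it Review of Economic Studies} 23 (1956), 165--180.

\bibitem{SY} J. Sun and J. Yong, Linear quadratic stochastic differential games: open-loop and closed-loop saddle points, {\it SIAM Journal on Control and Optimization} 52 (2014), 4082--4121.

\bibitem{Weitzman} M. L. Weitzman, Gamma discounting, {\it American Economic Review} 91 (2001), 260--271.

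\bibitem{Willems} J. C. Willems, Dissipative dynamical systems, Part I: general theory, {\it Archive for Rational Mechanics and Analysis} 45 (1972), 321--351.

\bibitem{Yong} J. Yong, Linear-quadratic optimal control problems for mean-field stochastic differential equations: time-consistent solutions, {\it Transactions of the American Mathematical Society} 369 (2017), 5467--5523.

\end{thebibliography}

\end{document}
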